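# A Short Proof of the Weight-Scaling Bound for Min-Cost Imperfect Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a bipartite graph with $m$ edges, no isolated vertices, and integer edge costs of magnitude at most $C$, where $C\ge 2$. Given a target $t$, we want a min-cost matching of size $s$, the smaller of $t$ and the largest size that $G$ allows. Ramshaw and Tarjan showed how to find one in time $O(m\sqrt{s}\log(sC))$ and space $O(m)$. Older weight-scaling bounds have the number of vertices in place of $s$, and the known proofs of the sharper bound redesign and reanalyze a scaling algorithm.

We show that no redesign is needed. One exchange argument, applied to the vertices in order of degree, reduces the problem to instances with at most $2s+1$ vertices on each side and at most $9m$ edges in total. The 1989 transportation algorithm of Gabow and Tarjan, used as a black box, then gives the bound. The reduction involves no prices, flows, or scaling. An appendix gives an independent direct proof that does without this black box and also yields integral prices certifying optimality.

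## 1 Introduction

Let $G=(X,Y;E)$ be a bipartite graph with $m\ge1$ edges, and let $n:=\max(|X|,|Y|)$. Borrowing the vocabulary of Ramshaw and Tarjan [10], we speak of $X$ as the *women*, of $Y$ as the *men*, and of the vertices that a matching covers as *married*. Each edge has an integer cost of magnitude at most $C$, where $C\ge2$ is an integer. We write $c(M)$ for the total cost of an edge set $M$ and $\nu(G)$ for the largest size of a matching in $G$. Our problem is the following.

**Imperfect Assignments (ImpA)** Given $G$ and an integer $t\ge1$, find a matching of least cost among those of size $s:=\min(t,\nu(G))$.

As in [10], graphs have no isolated vertices, so $n\le m$. An integer of $O(\log(nC))$ bits takes constant space, and arithmetic on such integers takes constant time.

### 1.1 Known algorithms

Gabow and Tarjan [5] used weight scaling to find a min-cost perfect matching in time $O(m\sqrt n\log(nC))$. The same paper treats the transportation problem, and that result solves **ImpA** within the same bound, as Section 4 recalls. The difficulty is to replace $n$ by $s$, which can be far smaller.

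Ramshaw and Tarjan [10] achieved this with their algorithm *FlowAssign*, which runs in time $O(m\sqrt s\log(sC))$ and space $O(m)$. It adds a source and a sink to the Gabow–Tarjan method, and its analysis tracks five invariants of the flow and the prices.

Goldberg, Hed, Kaplan, and Tarjan [6] obtained the same time bound from their framework for unit-capacity flows. Theirs is the simplest earlier proof that we know of; Agarwal, Chang, and Xiao [1, Section 3] give a concise account. Each scaling phase shifts the prices, removes the flow from $O(s)$ arcs, and then alternates Hungarian searches with blocking flows. Averaging over a family of cuts bounds the number of iterations.

### 1.2 Replacing $n$ by $s$

Both of those proofs bring in $s$ by working inside a scaling algorithm. We work outside it, using two observations.

First, suppose that we solve **ImpA** using all of the women but only some of the men. Those men who end up unmarried can be discarded for good (Section 2). So we can take the men in batches, carrying at most $s$ survivors from each batch into the next.

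Second, if we take the men in order of increasing degree, then the survivors bring no more edges to a full batch than the newcomers do. The subproblems therefore have only $O(m)$ edges in total (Section 3).

Doing this for the men and then for the women replaces $n$ by $2s+1$ in the time bound of an algorithm that we never look into. We call the result *SweepAssign*. It is deterministic, and Theorem 8 shows that it meets the time and space bounds of *FlowAssign*. The proof is in Sections 2 through 5. It cites two classical bounds [5, 8], neither of which improves when $s$ is small.

Appendix A credits related ideas. Appendix B, which the main proof does not need, proves the same bounds without those two citations. It also supplies the integral prices that *FlowAssign* returns along with its matching.

## 2 Discarding unmarried men

Fix the target $t$. A matching is *optimal in* a graph $H$ when it solves **ImpA** for $H$ and $t$. If a subgraph $H'$ contains a matching that is optimal in $H$, then the optimal matchings of the two graphs have the same size and cost. In that case, a matching of $H'$ is optimal in $H'$ just when it is optimal in $H$.

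For a set $Z$ of men, let $G[Z]$ be the subgraph formed by all of the edges that touch $Z$. We write $\oplus$ for symmetric difference.

**Prop 1.** *Let $Z\subseteq Y$, and let $A$ be optimal in $G[Z]$. Then $G$ has an optimal matching $M$ such that every man of $Z$ who is married in $M$ is also married in $A$.*

*Proof.* Among the optimal matchings of $G$, choose $M$ to minimize $|M\oplus A|$. The components of $M\oplus A$ are alternating paths and cycles. Suppose that some $y\in Z$ is married in $M$ but not in $A$. Then $y$ is an end of a component path $P$. Walking along $P$ from $y$, we reach every later man by an edge of $A$. So all of the men on $P$ belong to $Z$, and $P$ lies in $G[Z]$.

We claim that some nonempty union $Q$ of components lies in $G[Z]$ and has equally many edges from $M$ and from $A$. If $P$ has even length, take $Q:=P$.

Otherwise, $P$ has one more edge from $M$ than from $A$. Then $A\oplus P$ is a matching in $G[Z]$ that is larger than $A$, which is possible only if $|A|=t\ge|M|$. Hence some other component $P'$ has one more edge from $A$ than from $M$. Every vertex of $P'$ is married in $A$, so $P'$ also lies in $G[Z]$. Take $Q:=P\cup P'$.

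Now $A\oplus Q$ is a matching in $G[Z]$ of size $|A|$, so the optimality of $A$ gives $c(Q\cap M)\ge c(Q\cap A)$. It follows that $M\oplus Q$, a matching of size $|M|$, costs no more than $M$. It is thus optimal in $G$ and closer to $A$, contrary to our choice of $M$. □

**Corollary 2.** *Delete from $G$ the men of $Z$ who are unmarried in $A$. Any matching that is optimal in the remaining graph is optimal in $G$.*

*Proof.* The remaining graph contains the matching $M$ of Prop 1. □

## 3 Sweeping in order of degree

The routine *Sweep*, in Figure 1, applies Corollary 2 repeatedly. The list $W$ holds the men who are still waiting, and the set $K$ holds the men who have been kept. The parameter *Solve* is any routine that returns an optimal matching of the graph it is given. We call the graphs passed to *Solve* the *pieces*.

```
Sweep(G, Solve)
    W := the men of G, in nondecreasing order of degree;
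    M := ∅;  K := ∅;
    while W is not empty do
        B := the first |K|+1 men of W, or all of W if fewer remain;
        remove B from W;
        M := Solve(G[K ∪ B]);
        K := {the men who are married in M};
    od;
    return M;
```

Figure 1: The routine *Sweep*

**Prop 3.** *Sweep returns an optimal matching of $G$.*

*Proof.* Two invariants hold between iterations:

**I1** Every matching that is optimal in $G[K\cup W]$ is optimal in $G$.

**I2** The matching $M$ is optimal in $G[K]$.

Both are trivial at the start. To see that an iteration preserves **I1**, apply Corollary 2 to the graph $G[K\cup B\cup W]$, with $Z:=K\cup B$. As for **I2**, the new $M$ is optimal in the piece, and it lies in the new $G[K]$, which is a subgraph of that piece. At the end $W$ is empty, so **I1** and **I2** together show that $M$ is optimal in $G$. □

**Prop 4.** *Each piece has at most $2s+1$ men, and the pieces have at most $3m$ edges in total. Apart from its calls to Solve, Sweep takes time and space $O(m)$.*

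*Proof.* The matching $M$ lies in $G$ and has at most $t$ edges, so $|K|=|M|\le s$. Hence $|K\cup B|\le 2s+1$.

Write $\deg(Z)$ for the sum of the degrees in $G$ of the men in $Z$. A piece has $\deg(K)+\deg(B)$ edges. The batches $B$ partition $Y$, so the terms $\deg(B)$ sum to $m$. In every iteration but the last, $B$ has more men than $K$, and each man in $B$ has degree at least that of each man in $K$. So $\deg(K)\le\deg(B)$ in those iterations. In the last iteration, $\deg(K)\le m$. The total is at most $3m$.

A bucket sort orders the men in time $O(m)$. We build each piece, with its vertices numbered consecutively, by scanning the edges of its men. The women are renumbered through one scratch array, whose used entries we then clear. This takes time proportional to the number of edges in the piece, and only one piece is stored at a time. □

## 4 Solving the small instances

A *transportation problem* consists of a bipartite graph with edge costs, nonnegative integer supplies on one side, and nonnegative integer demands on the other. The supplies and the demands have the same sum $U$. A solution ships a nonnegative integral amount along each edge so as to use up every supply and meet every demand exactly. We quote the following result.

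**Prop 5** (Gabow and Tarjan [5]). *Consider a feasible transportation problem with $n'$ vertices, none isolated, with $m'$ edges, and with integer costs of magnitude at most $C$. A min-cost solution can be found deterministically in time $O\big((m'\sqrt U+U\log U)\log(n'C)\big)$ and space $O(m')$.*

**Corollary 6.** ***ImpA*** *can be solved in time $O(m\sqrt n\log(nC))$ and space $O(m)$.*

*Proof.* The algorithm of Hopcroft and Karp [8] finds $\nu(G)$, and hence $s$, in time $O(m\sqrt n)$ and space $O(m)$. Give each woman supply 1 and each man demand 1. Add an extra man with demand $|X|-s$, joined to all of the original women. Add an extra woman with supply $|Y|-s$, joined to all of the original men. The new edges cost zero.

In any solution, exactly $|X|-s$ women ship to the extra man, and the other $s$ original women ship to distinct original men. Conversely, each matching of size $s$ in $G$ extends to a solution of the same cost. Since $n'\le2n+2$, $m'\le3m$, and $U\le2n\le2m$, Prop 5 gives the stated bounds. □

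## 5 Analyzing the performance

Since **ImpA** treats the two sides alike, we can sweep over the women just as well as over the men. The algorithm *SweepAssign* sweeps over the men of $G$ and solves each piece by sweeping over the women of that piece. The pieces of these inner sweeps go to a *base algorithm* for **ImpA**.

**Prop 7.** *Suppose that the base algorithm takes time $O(m\,\varphi(n,C))$ and space $O(m)$, where $\varphi\ge1$ is nondecreasing in $n$. Then SweepAssign solves* ***ImpA*** *in time $O(m\,\varphi(2s+1,C))$ and space $O(m)$.*

*Proof.* Correctness follows by applying Prop 3 to the inner sweeps and then to the outer one.

By Prop 4, each outer piece has at most $2s+1$ men. Its optimal matchings have size at most $s$, so each of its inner pieces also has at most $2s+1$ women. The outer pieces have at most $3m$ edges in total, and so the inner pieces have at most $9m$. The base algorithm therefore spends time $O(m\,\varphi(2s+1,C))$ in all, and the sweeps add $O(m)$. At any moment we store only $G$, one outer piece, one inner piece, and their working data. □

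Taking the base algorithm from Corollary 6, with $\varphi(n,C)=\sqrt n\log(nC)$, gives the bound of Ramshaw and Tarjan.

**Theorem 8.** *On bipartite graphs with no isolated vertices and with integer costs of magnitude at most $C$, where $C\ge2$, SweepAssign solves* ***ImpA*** *deterministically in time $O(m\sqrt s\log(sC))$ and space $O(m)$.*

## A Related work and open problems

Prop 1 is a version, with a size constraint, of the classical fact that vertices on the same side of an assignment problem are substitutes. See Shapley [11] and, for the general notion of gross substitutes, Kelso and Crawford [9]. The alternating-path technique in its proof is standard, as are the extra vertices in Corollary 6.

Discarding whatever is unused by the optimum of a subproblem is also a familiar strategy, for example in sparsification for minimum spanning forests [4]. For weighted matchings of size $s$, Chen, Guo, and Huang [2] shrink the input to one small subgraph, but that subgraph can have on the order of $s^2$ vertices. We have not seen the degree-ordered sweep, or the reduction in Prop 7, elsewhere.

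The reduction works with other base algorithms too. A recent preprint of Wice [12] solves maximum flow and min-cost flow in near-linear expected time. Granting that result, *SweepAssign* solves **ImpA** in expected time $O(m\log^{O(1)}(sC))$, with no claim about space.

When $t\ge\nu(G)$, the same inequality holds for every piece. The doubling reduction described in [10] then turns each piece into a perfect assignment problem, so the transportation algorithm is not needed. Is there an equally elementary reduction to perfect assignments when $t<\nu(G)$? Splitting the extra vertices of Corollary 6 into unit copies can create too many edges. We also leave open whether certifying prices can be carried through a sweep.

## B The variant algorithm *BitAssign*

Here we prove the bounds of Theorem 8 a second time, with no appeal to Prop 5 or to Hopcroft–Karp. The outline is that of Goldberg, Hed, Kaplan, and Tarjan [6], and inequality (12) adapts the inflation bound of [5, 10]. We allow slack only on saturated arcs, as in Goldberg and Kennedy [7], and we reveal the costs one bit at a time. The price shifts that open each phase in [6, 10] then disappear. A single inequality, (10), yields optimality, the existence of augmenting paths, and the running time.

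### B.1 From matchings to flows

Find a maximal matching greedily, let $\mu$ be its size, and put $k:=\min(t,2\mu)$. Since $\mu\le\nu(G)\le2\mu$, we have $s\le k\le2s$ and $\min(k,\nu(G))=s$.

Add $C$ to every cost. Then add $k$ disjoint *spare* edges on new vertices, each of cost $2kC+1$. One spare edge costs more than any $k$ original edges. So a min-cost matching of size $k$ has exactly $s$ original edges, and those edges solve **ImpA**. Finally, multiply all costs by $q:=3k+1$, and call the results $\hat c$.

Direct each edge from its woman to its man. Add a source with a zero-cost arc to each woman, and a sink with a zero-cost arc from each man. This network has size $O(m)$. Its nodes form four columns, and every arc advances one column.

A *pseudoflow* is any set $g$ of arcs. Those arcs are *saturated* and the rest are *idle*. The *excess* $e_g(v)$ is the number of saturated arcs entering $v$ minus the number leaving, increased by $k$ at the source and decreased by $k$ at the sink. The excesses sum to zero. A node is a *surplus* if its excess is positive and a *deficit* if its excess is negative. A *flow* is a pseudoflow whose excesses are all zero. Flows correspond to matchings of size $k$, and each has $3k$ arcs.

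Given integer arc costs $c$ and integer node prices $p$, the *net cost* of an arc $u\to v$ is $c_p(u,v):=c(u,v)-p(u)+p(v)$. For a flow $f$ and a pseudoflow $g$, collecting terms at each node gives

$$c_p(g)-c_p(f)=c(g)-c(f)+\sum_v p(v)\,e_g(v).\tag{9}$$

For $\alpha\ge0$, call the pair $(f,p)$ *$\alpha$-proper* when idle arcs have net cost at least $0$ and saturated arcs have net cost at most $\alpha$. For any pseudoflows $f$ and $g$ with $(f,p)$ $\alpha$-proper,

$$c_p(f)-c_p(g)=c_p(f\setminus g)-c_p(g\setminus f)\le\alpha|f|.\tag{10}$$

### B.2 Starting and stopping

**Prop 11.** *From a flow $f$ and prices $p_0$ with $(f,p_0)$ 3-proper, we can compute a flow $g$ and prices $p$ with $(g,p)$ 1-proper, in time $O(m\sqrt k)$ and space $O(m)$. Each price rises by between $0$ and $21k$.*

Granting this for the moment, let $L=O(\log(kC))$ be the least integer with $2^L>\max\hat c$. For $i=L,L-1,\dots,0$, *BitAssign* computes a flow and prices that are 1-proper for the costs $\lfloor\hat c/2^i\rfloor$.

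When $i=L$, all costs are zero, so we use zero prices and the flow through the spare edges. To pass from $i$ to $i-1$, we double the prices. Each net cost $z$ becomes $2z$ or $2z+1$, so the pair is 3-proper and Prop 11 applies. No price ever exceeds $21k\cdot2^L$, so all numbers have $O(\log(kC))$ bits.

Let $f$ be the final flow. For any flow $g$, (9) and (10) give $\hat c(f)-\hat c(g)\le3k<q$. This difference is a multiple of $q$, so it is at most zero, and $f$ is min-cost. The total time is $O(m\sqrt s\log(sC))$, and the space is $O(m)$.

### B.3 The scaling phase

*Proof of Prop 11.* Put $p:=p_0$, and form $g$ by deleting from $f$ the arcs of net cost greater than 1. Then $(g,p)$ is 1-proper. Let $h$ denote the sum of the positive excesses of $g$. Initially $h\le3k$.

An idle arc $u\to v$ gives a *link* $u\Rightarrow v$ of length $c_p(u,v)$. A saturated arc $u\to v$ gives a link $v\Rightarrow u$ of length $1-c_p(u,v)$. Thus $(g,p)$ is 1-proper just when all lengths are nonnegative. While $h>0$, we perform a *round* consisting of the following two steps.

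**Raising the prices.** Let $d(v)$ be the distance along links from the set of surpluses to $v$. Let $D$ be the least distance to a deficit, or $21k+1$ if that is smaller. Raise each price $p(v)$ by $D-\min(d(v),D)$. Dijkstra's algorithm with an array of $21k+2$ buckets [3] does this in time $O(m+k)=O(m)$.

A link $u\Rightarrow v$ of length $\ell$ gets the new length $\ell+\min(d(u),D)-\min(d(v),D)$, which is nonnegative by the triangle inequality. If $D\le21k$, a shortest path to the nearest deficit now has length 0.

**Augmenting.** A *trail* is a walk that repeats no link. To *augment* along a length-0 trail from a surplus to a deficit, switch each underlying arc between idle and saturated. This replaces the trail's links by opposite links of length 1, so $(g,p)$ stays 1-proper. It also moves the excesses at the two ends one unit toward zero and changes no other excess. We augment until no such trail remains.

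To do so, grow a trail from a surplus along length-0 links not yet tried in this round. On reaching a deficit, augment. At any other node with no untried length-0 link leaving it, declare the node *dead* and retract the last link, or abandon the trail if it has no links. Start new trails as long as some surplus is not dead. Each link is tried at most once, so this takes time $O(m)$.

Augmenting creates no length-0 links. So, at the end, every length-0 link leaving a dead node has been retracted, and hence enters a dead node. All surpluses are dead and no deficit is, so no length-0 trail leads from a surplus to a deficit.

**Counting the rounds.** There are at most $3k$ augmentations. Each increases $|g|$ by the number of columns that its trail advances, which is at most 3. Hence $|g|\le12k$ throughout.

Let $\Delta$ be the sum of the values of $D$ so far. No node ever becomes a surplus or a deficit during the rounds. So $p-p_0$ equals $\Delta$ at every current surplus and $0$ at every current deficit. Subtract (9) for $p_0$ from (9) for $p$, and apply (10) to both $(g,p)$ and $(f,p_0)$:

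$$h\Delta=\big(c_p(g)-c_p(f)\big)+\big(c_{p_0}(f)-c_{p_0}(g)\big)\le|g|+3|f|\le21k.\tag{12}$$

Just after any price increase we have $h\ge1$, so $D\le\Delta\le21k$. This bounds the rise in each price. It also shows that every round creates a length-0 path from a surplus to a deficit, and so reduces $h$.

Every round after the first has $D\ge1$, since the preceding round left no such path. By (12), round $j+1$ therefore starts with $h\le21k/j$, for each $j\ge1$. So there are at most $j+21k/j$ rounds, which is $O(\sqrt k)$ for $j=\lceil\sqrt k\,\rceil$. □

### B.4 Rounding the prices

Certifying prices come from the rounding trick of [10]. Let $(f,p)$ be the final pair. For an integer $j$ with $0\le j<q$, put $\tilde p(v):=\lfloor(p(v)+j)/q\rfloor$. If an arc $u\to v$ has net cost $z$ under $\hat c$ and $p$, then its net cost under $\hat c/q$ and $\tilde p$ is

$$\left\lfloor\frac{p(u)+j+z}{q}\right\rfloor-\left\lfloor\frac{p(u)+j}{q}\right\rfloor.$$

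This is nonnegative when $z\ge0$ and nonpositive when $z\le0$. When $z=1$, it is zero for all but one value of $j$. The $3k$ saturated arcs thus exclude at most $3k<q$ values. Any remaining value, found in time $O(k)$, makes $(f,\tilde p)$ 0-proper.

Now delete the spare edges with their vertices, and undo the cost shift by adding $C$ to the prices of the men and the sink. We are left with integral prices that are 0-proper for the output flow under the original costs. By (9) and (10), with $s$ in place of $k$, they certify that the output matching is min-cost.
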